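# BMRM Is Slow on Almost Perfectly Conditioned Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundle method for regularized risk minimization (BMRM) solves a smooth learning problem in $O((L/\lambda)\log(1/\varepsilon))$ iterations, where $L$ bounds the curvature of the empirical risk and $\lambda$ is the regularization constant. In practice the dependence on $\lambda$ is milder, and this has been attributed to the curvature of the risk acting as additional regularization. We show that curvature cannot play this role in the worst case. There are risks with condition number arbitrarily close to one on which BMRM, keeping every cut and solving every subproblem exactly, needs $(\frac12-o(1))(L/\lambda)\ln(1/\varepsilon)$ iterations. Such risks arise in Huber regression with almost whitened data. The constant $\frac12$ is sharp as the condition number tends to one, and $\frac34$ suffices for every smooth convex risk. At condition number exactly one, $O(\log(L/(\lambda\varepsilon)))$ iterations suffice.

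**Keywords:** bundle methods, cutting plane method, regularized risk minimization, lower bounds, condition number

## 1. Introduction

Many learning algorithms compute a weight vector by solving

$$\min_w\; J(w):=\frac\lambda2\|w\|^2+R(w),\qquad R(w):=\frac1m\sum_{i=1}^m l(x_i,y_i,w),\tag{1}$$

with a convex loss $l$. The BMRM algorithm of Teo et al. (2010) replaces $R$ by the maximum of its past linearizations, keeps the regularizer, and minimizes the result. If the Hessian of $R$ is at most $L$, their Theorem 5 gives linear convergence, with an iteration count proportional to $L/\lambda$.

After that theorem, Teo et al. remark that small values of $\lambda$ do less harm than the bound predicts. They suggest that the inherent curvature of $R$ supplements the regularizer. This raises a precise question. *If $R$ is itself $\mu$-strongly convex, can $\lambda$ be replaced by $\lambda+\mu$ in the rate of BMRM?*

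There are reasons to expect so. Gradient descent depends only on the condition number $(L+\lambda)/(\mu+\lambda)$ of $J$, and BMRM retains much more information. Moreover, when $\mu=L$, BMRM performs bisection and depends on $\lambda$ only logarithmically.

We show that the answer is no for every ratio $\mu/L<1$. Even when the Hessian of $R$ is everywhere within one percent of a multiple of the identity, BMRM can need about $\frac12(L/\lambda)\ln(1/\varepsilon)$ iterations. We also prove upper bounds which show that this constant is sharp, and that an arbitrary smooth convex risk costs asymptotically at most $3/2$ times as much.

Section 2 describes the algorithm and states the results. Section 3 constructs the slow instances. Section 4 discusses related work and Section 5 concludes. Longer proofs are in Appendix A, and Appendix B turns the construction into a training set for Huber's loss.

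### 1.1 Notation

Norms are Euclidean, $e_0,e_1,\dots$ are orthonormal vectors, and $w^{(j)}=\langle e_j,w\rangle$. The class $\mathcal F(\mu,L)$ consists of the differentiable functions $R$, in any finite dimension, for which $R-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-R$ are convex. We put

$$\kappa:=L/\lambda,\qquad q:=\mu/L.$$

We write $Q(w)=\frac12\|w\|^2$, and $Q_z(w)=\langle z,w\rangle-\frac12\|z\|^2$ for its tangent at $z$.

## 2. Bundle Methods

### 2.1 The Algorithm

The *cut* at $w_t$ is $\ell_t(w):=R(w_t)+\langle\nabla R(w_t),w-w_t\rangle$. Starting from $w_0$, BMRM (Teo et al., 2010, Algorithm 2) computes

$$w_t:=\operatorname*{argmin}_w J_t(w),\qquad J_t(w):=\frac\lambda2\|w\|^2+\max_{0\le i<t}\ell_i(w).\tag{2}$$

The iterates and cuts are unique, so there are no ties to break. Let $w^*$ minimize $J$, and define

$$E_t:=J(w_t)-J(w^*),\qquad \Delta_t:=J(w^*)-J_t(w_t).$$

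The algorithm stops when the approximation gap $\epsilon_t:=\min_{i\le t}E_i+\Delta_t$ is small.

Replacing $R(w)$ by $R(w+c)+\lambda\langle c,w\rangle$ translates the entire run by $-c$. We may therefore normalize either $w_0=0$ or $w^*=0$. In proofs we take $w^*=0$ and $R(0)=0$, so that $\nabla R(0)=0$. Multiplying $R$ and $\lambda$ by the same constant does not change the iterates.

We begin with the case in which curvature does help.

**Proposition 1** *If $R\in\mathcal F(L,L)$, then $\epsilon_t\le(\kappa+1)^2\,4^{1-t}E_0$ for all $t\ge1$.*

**Proof** Here $R=LQ$. The iterates lie on a line, and $w_1=-\kappa w_0$. Let $a<0<b$ be the past iterates closest to the origin on either side. The derivative of $J_t$ at $w$ is $\lambda w$ plus $L$ times the past iterate nearest to $w$. So the next iterate is either the midpoint of $[a,b]$, or a point $-\kappa a$ or $-\kappa b$ lying between that midpoint and $0$. In each case it is within $(b-a)/2$ of a past iterate, and the bracket shrinks by at least half. Finally, $\epsilon_t\le\frac L2\|w_t-w_s\|^2$ for every $s<t$. ∎

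### 2.2 Convergence Analysis

We prove two results:

(a) For every $q<1$, BMRM can need $(\frac12-o(1))\,\kappa\ln(1/\varepsilon)$ iterations.

(b) Asymptotically it never needs more than $\min\{\frac34,1-\frac q2\}\,\kappa\ln(1/\varepsilon)$ iterations.

The idea behind (a) is that two cuts with nearly opposite gradients average to an affine function of slope $O(\lambda)$. The subproblem (2) divides slopes by $\lambda$. Hence a change in $R$ that hardly affects its Hessian can decide where the next iterate lands. We use this to send the iterates through the signed coordinate vectors, while their norms decrease very slowly.

**Theorem 2** *For every $q\in[0,1)$ and $\delta>0$ there is a $\kappa_0$ with the following property. Whenever $\kappa\ge\kappa_0$ and $T\ge1$, there is an infinitely differentiable $R\in\mathcal F(qL,L)$, in dimension $T/2+O_{q,\delta}(1)$, on which BMRM started at $w_0=0$ satisfies $E_0>0$ and*

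$$E_t\ge(1-\delta)\,e^{-(2+\delta)t/\kappa}E_0\qquad\text{for all }t\le T.\tag{3}$$

The same behavior occurs for a standard loss. Huber's loss is $l(x,y,w)=\bar l(\langle w,x\rangle-y)$, where $\bar l(u)=u^2/2$ for $|u|\le1$ and $\bar l(u)=|u|-\frac12$ otherwise.

**Theorem 3** *For every $q\in[0,1)$ and $\delta>0$ there are arbitrarily large $\kappa$ with the following property. For every $T$ there is a Huber regression problem (1) such that, with $L=\kappa\lambda$,*

$$qL\,I\preceq\frac1m\sum_{i=1}^m x_ix_i^\top\preceq L\,I,$$

*and BMRM started at $w_0=0$ satisfies $E_0>0$ and (3). On a ball containing $w^*,w_0,\dots,w_T$, the risk coincides with a member of $\mathcal F(qL,L)$.*

The upper bound is as follows.

**Theorem 4** *There is an absolute constant $C$ such that, for $q\in[0,1]$, $R\in\mathcal F(qL,L)$, $\kappa\ge16$ and $0<\varepsilon\le1$, BMRM reaches $\epsilon_t\le\varepsilon E_0$ within*

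$$\Big(\min\Big\{\frac34,\;1-\frac q2\Big\}\,\kappa+C\kappa^{3/4}\Big)\ln\frac{2\kappa^2}{\varepsilon}$$

*iterations.*

Let $N$ be the worst-case number of iterations needed to reach $\epsilon_t\le\varepsilon E_0$ on $\mathcal F(qL,L)$. Fix $q<1$, and let first $\varepsilon\to0$ and then $\kappa\to\infty$. Theorems 2 and 4 give

$$\frac12-o(1)\;\le\;\frac{N}{\kappa\ln(1/\varepsilon)}\;\le\;\min\Big\{\frac34,\;1-\frac q2\Big\}+o(1).$$

The two sides meet as $q\uparrow1$, whereas at $q=1$ the ratio tends to zero by Proposition 1. Since (3) concerns the true error of every iterate, a different stopping rule would not help. The bound also shows that unlimited memory does not give BMRM the accelerated dependence $\sqrt\kappa$.

**Remark 5** The lower bound carries over to the null steps of the proximal bundle method (Teo et al., 2010, Algorithm 1, without line search). Apply that method to the function $R$ of Theorem 2, with $q>0$, prox-center $0$, prox parameter $\lambda$ and descent parameter $\nu\in(0,1)$. Until its first serious step it coincides with BMRM. A serious step requires $R(0)-R(w_t)\ge\nu E_0$, whereas

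$$R(0)-R(w_t)=E_0-E_t+\tfrac\lambda2\|w_t\|^2\le E_0-E_t+\tfrac{2}{q\kappa}(E_0+E_t).$$

So the method begins with at least $(\frac12-o(1))\,\kappa\ln\frac1{1-\nu}$ consecutive null steps.

## 3. Construction of the Slow Instances

We choose the cuts first and fit the risk afterwards. Each cut has a *target*, the point near which we intend it to be generated. The run consists of two preparatory stages followed by a steady state.

### 3.1 Prescribing the Cuts

**Definition 6** *Given $w_0$ and affine functions $\ell_t(w)=\langle a_t,w\rangle-c_t$ for $0\le t\le T$, define $w_1,\dots,w_T$ by (2). The sequence is $\sigma$-consistent if, for all $t$,*

$$w_t\ne0,\qquad\|a_t-w_t\|\le\sigma\|w_t\|,\qquad\big|c_t-\tfrac12\|w_t\|^2\big|\le\sigma\|w_t\|^2.$$

**Lemma 7** *For a $\sigma$-consistent sequence with $\sigma\le1/48$, there is an infinitely differentiable $R$ whose linearization at each $w_t$ is $\ell_t$. It equals $Q$ near the origin and satisfies $\|\nabla^2R-I\|\le C_0\sigma$ everywhere, where $C_0$ is an absolute constant.*

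It therefore suffices to establish the following.

**Proposition 8** *For every $\sigma>0$ there is a $\lambda_0$ such that, for all $0<\lambda\le\lambda_0$ and all $T$, there is a $\sigma$-consistent sequence in dimension $T/2+O_\sigma(1)$ with $\|w_t\|^2\ge(1-\sigma)e^{-2\lambda t}\|w_0\|^2$.*

### 3.2 The Steady State

For $j\ge0$ define

$$r_j:=(1+4\lambda)^{-j/2},\qquad p_j:=-e_{j+1}+e_{j+2}+2e_{j+3},\qquad F_j(w):=-\tfrac12r_j^2-\lambda r_j\langle p_j,w\rangle,$$

and for $j\ge1$ define the cuts

$$\ell_j^\pm(w):=\pm r_jw^{(j)}+F_j(w).$$

These are almost tangent to $Q$ at $\pm r_je_j$, and their average is $F_j$. *Round* $j\ge1$ has two steps:

1. At the target $r_je_{j+3}$, add the cut $\ell^+_{j+3}$.
2. At the target $-r_je_{j+1}$, add the cut $\ell^-_{j+1}$.

Round $0$ consists of the second step alone. The first step opens a new coordinate. The second completes a pair, whose average $F_{j+1}$ steers the following iterates.

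To enter round $0$, the bundle must contain $\ell_1^+,\ell_2^+,\ell_3^+$ and some cuts that average to $F_0$. The preparatory stages provide these.

### 3.3 Reaching the Steady State

Fix a large integer $n$, and put $\eta:=1/(n-4)$ and $\rho:=\sqrt{1+2\eta}$. Let $g_i:=e_i$ for $i\le3$. Let $g_4,\dots,g_n$ be the unit vertices of a centered regular simplex in a subspace $U$ orthogonal to all the $e_j$. They sum to zero and have pairwise inner products $-\eta$. Put

$$h_i:=\sum_{1\le j\le\min(3,\,i-1)}e_j,\qquad\bar g_i:=g_i-\eta h_i,\qquad A_i:=\{w:\langle g_j,w\rangle=-\eta\text{ for all }j<i\}.$$

Then $\bar g_i\in A_i$ and $\langle g_i,\bar g_i\rangle=1$.

Let $z_i$ be the point of least norm in $A_i$, and let $P_i$ project onto the orthogonal complement of $g_1,\dots,g_{i-1}$. For $i<n$ write $P_ig_i=\gamma_iu_i$, with $\|u_i\|=1$ and $0<\gamma_i\le1$. Thus $\bar g_i=z_i+\gamma_iu_i$. Define

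$$s_{i,0}:=\gamma_i,\qquad s_{i,k+1}:=s_{i,k}+\sqrt{s_{i,k}^2+\rho^2+\|z_i\|^2}.\tag{4}$$

Let $p:=\sum_{i<n}M_ig_i$. The numbers $M_{n-1},\dots,M_1$ are chosen in this order, each sufficiently large given its predecessors, and such that $\|P_ip\|=s_{i,K_i}$ for some integer $K_i\ge1$. Arbitrarily large choices exist by continuity, since $P_ip$ depends only on $M_i,\dots,M_{n-1}$. The unit vector $v_i:=P_ip/\|P_ip\|$ tends to $u_i$ as $M_i\to\infty$. None of these quantities depends on $\lambda$.

**Stage I.** Let $w_0:=\rho e_0$ and $\ell_0:=Q_{w_0}$. Define $T_1$, $\theta$ and $\tau_t$ by

$$T_1:=\lceil\log_2(1+1/\lambda)\rceil,\qquad\tau_t+1=(1+1/\lambda)\,\theta^{t-1},\qquad\tau_{T_1}=1.$$

Note that $\theta\to\frac12$ as $\lambda\to0$. For $1\le t\le T_1$ the target is $-\rho\tau_te_0$ and the cut is the tangent of $Q$ there, except that we subtract $2\lambda\langle p,w\rangle$ from the last cut. The first and last cuts then average to

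$$G(w):=-\tfrac12\rho^2-\lambda\langle p,w\rangle.$$

**Stage II.** For $i=1,\dots,n-1$ in turn, the targets are

$$\hat w_{i,k}:=z_i+s_{i,k}v_i,\qquad k=K_i,K_i-1,\dots,0.$$

The final target is $\hat w_{n,0}:=\bar g_n$. For $k\ge1$ the cut is the tangent of $Q$ at the target. At $\hat w_{i,0}$ the cut is $\ell_i^+$ if $i\le3$, and $\langle g_i,w\rangle+F_0(w)$ if $i\ge4$. We call the latter the *simplex cuts*. They average to $F_0$, as required.

## 4. Related Research

Saha et al. (2009) and Zhang et al. (2010) showed that the $O(1/\varepsilon)$ bound for BMRM is tight on nonsmooth risks. Their examples, like the classical ones of Nemirovski and Yudin (1983), reveal a new direction at each step. We borrow that device, and also the practice of fixing the oracle's answers before the function. Here, however, no argument about limited information can work, because one gradient step almost solves our instances. The exponential example for Kelley's method (Nesterov, 2004, Section 3.3.2) is also nonsmooth.

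Upper bounds for null steps were developed by Du and Ruszczyński (2016), Díaz and Grimmer (2021), Liang and Monteiro (2021), Liao and Zheng (2026), and Lin and Zhang (2026). Inequality (7) below is standard in this literature; compare Lin and Zhang (2026, Proposition 4.1). It gives leading constant $1$, which Theorem 4 improves. Lin and Zhang also show that retaining cuts lets a bundle method treat a piecewise smooth function as if it were smooth. Remark 5 shows that retaining cuts does not remove the linear dependence of the null-step count on $L/\lambda$.

BMRM is dual to a fully corrective Frank–Wolfe method (Bach, 2015; Zhou et al., 2018), and the closest lower bounds come from that side. Halbey et al. (2026) show that plain Frank–Wolfe can have error $\Omega(T^{-2})$ on a Euclidean ball. That method keeps no bundle, and Proposition 1 shows that a full bundle handles the analogous isotropic case. Pokutta (2026b, Theorem 6.1) proves an $\Omega(T^{-2})$ bound for the fully corrective method on strongly convex sets, and Pokutta (2026a) proves lower bounds on smooth sets. Each of these two results prescribes curvature on one side. Theorem 2 prescribes it on both sides, with a ratio arbitrarily close to one, and gives the sharp constant in a linear rate.

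The constant $\frac34$ comes from combining interpolation inequalities in the manner of Taylor et al. (2015). The constant $1-\frac q2$ uses the elementary packing argument of Rankin (1955).

## 5. Discussion and Conclusion

Apart from the exactly isotropic case, the worst-case rate of BMRM is governed by $L/\lambda$, however well conditioned the objective is. An explanation of its better practical behavior must use more than bounds on the Hessian.

Our instances are carefully tuned, their dimension grows with the number of iterations, and we have not estimated $\kappa_0$. They make no prediction about typical data. We leave open the exact constant for fixed $q<1$, the case of exactly quadratic risks, and the variant of BMRM with a line search.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Since $J_t$ is $\lambda$-strongly convex and $J_{t+1}\ge J_t$,

$$\Delta_t-\Delta_{t+1}\ge\tfrac\lambda2\|w_{t+1}-w_t\|^2.\tag{5}$$

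Smoothness gives

$$E_t+\Delta_t=R(w_t)-\max_{i<t}\ell_i(w_t)\le\tfrac L2\|w_t-w_s\|^2\qquad(s<t).\tag{6}$$

Hence, for $t\ge1$,

$$E_{t+1}+\Delta_{t+1}\le\kappa(\Delta_t-\Delta_{t+1}).\tag{7}$$

In particular $\epsilon_{t+1}\le\kappa\Delta_t$. Also $\Delta_1=\|\nabla J(w_0)\|^2/(2\lambda)-E_0\le\kappa E_0$, because $J$ is $(L+\lambda)$-smooth. It suffices to reach $\Delta_t\le\varepsilon\Delta_1/\kappa^2$.

*The constant $\frac34$.* Write $R_t=R(w_t)$, $a=\nabla R(w_t)$, $a'=\nabla R(w_{t+1})$ and $v=w_{t+1}-w_t$. Then

$$\Delta_{t+1}\le-R_t-\langle a,v\rangle,\qquad R_t\ge\frac{\|a\|^2}{2L},\qquad R_{t+1}-R_t\le\langle a',v\rangle-\frac{\|a-a'\|^2}{2L}.$$

The first inequality holds because $J_{t+1}\ge\ell_t$. The others are instances of

$$R(z)\ge R(w)+\langle\nabla R(w),z-w\rangle+\tfrac1{2L}\|\nabla R(z)-\nabla R(w)\|^2,$$

valid on $\mathcal F(0,L)$ (Nesterov, 2004, Theorem 2.1.5).

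Put $u=\frac12a+\frac12(a-a')$. Cauchy–Schwarz gives $\|u\|^2\le\frac38(2\|a\|^2+\|a-a'\|^2)$. Therefore

$$\Delta_{t+1}+\tfrac12(R_{t+1}-R_t)\le-\langle u,v\rangle-\frac{2\|u\|^2}{3L}\le\frac{3L}8\|v\|^2\le\frac{3\kappa}4(\Delta_t-\Delta_{t+1}).$$

Add the inequality $R_{t+1}/\kappa\le\Delta_t-\Delta_{t+1}$, which follows from (7). With $B:=\frac34\kappa+1$ and $\Phi_t:=B\Delta_t+\frac12R_t$, we obtain $(1+1/B)\Phi_{t+1}\le\Phi_t$.

Strong convexity of $J_1$ gives $\Delta_1\ge\frac\lambda2\|w_1\|^2$, so $R_1\le\kappa\Delta_1$ and $\Phi_1\le2B\Delta_1$. Thus $\Delta_t\le2(1+1/B)^{1-t}\Delta_1$, which proves the first bound.

*The constant $1-\frac q2$.* Put $\alpha:=\kappa^{-1/4}\le\frac12$. Fix $s\ge1$ with $\Delta_s>0$, and let $D:=e^{-\alpha}\Delta_s$ and $b:=2D/L$. We count the times $t>s$ with $\Delta_t>D$. Call such a time *near* if $\|w_t\|^2/b<(1-\alpha)/(2-q)$, and *far* otherwise.

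Divide the range of $\|w_t\|^2/b$ for near times into at most $3/\alpha$ intervals of length at most $\alpha/2$. Suppose that $k\ge2$ times fall in an interval with right endpoint $c\le(1-\alpha)/(2-q)$. By (6) and $E_t\ge\frac\mu2\|w_t\|^2$, any two of the corresponding iterates have squared distance at least

$$\big(1+q(c-\alpha/2)\big)b\ge(2c+\alpha/2)b.$$

The mean squared distance between $k$ vectors of squared norm at most $cb$ is at most $2cbk/(k-1)$. Hence $k\le1+4/\alpha$, and there are at most $15/\alpha^2$ near times.

At a far time, $E_t+\Delta_t\ge(1-\alpha)D/(1-\frac q2)$. The total decrease of $\Delta$ over the counted times is at most $(e^\alpha-1)D$. By (7), there are at most $(1-\frac q2)\kappa(e^\alpha-1)/(1-\alpha)$ far times.

So $\Delta$ decreases by a factor $e^{-\alpha}$ within $\alpha\big((1-\frac q2)\kappa+O(\kappa^{3/4})\big)$ iterations. Repeating this $\lceil\alpha^{-1}\ln(\kappa^2/\varepsilon)\rceil$ times proves the second bound. ∎

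### A.2 Proof of Lemma 7

All $c_t$ are positive. So for $s<t$ we have $\ell_s(w_t)\le J_t(w_t)\le J_t(0)<0$. Consistency turns this into

$$\|w_s-w_t\|^2>\|w_t\|^2-2\sigma\|w_s\|\big(\|w_s\|+\|w_t\|\big).$$

If $\|w_s\|\le2\|w_t\|$, the right side is at least $\frac34\|w_t\|^2$. Otherwise $\|w_s-w_t\|\ge\frac12\|w_s\|$. In both cases

$$\|w_s-w_t\|\ge\tfrac25\max\{\|w_s\|,\|w_t\|\}.\tag{8}$$

The balls of radius $\|w_t\|/6$ about the $w_t$ are therefore disjoint, and they avoid the origin.

The affine *correction* $\varphi_t:=\ell_t-Q_{w_t}$ satisfies $|\varphi_t(w_t)|\le2\sigma\|w_t\|^2$ and $\|\nabla\varphi_t\|\le\sigma\|w_t\|$. Fix an infinitely differentiable $\chi$ that equals $1$ near $0$ and vanishes on $[1/36,\infty)$, and set

$$R(w):=Q(w)+\sum_{t=0}^T\chi\Big(\frac{\|w-w_t\|^2}{\|w_t\|^2}\Big)\varphi_t(w).$$

The summands have disjoint supports. By the product rule, each has Hessian of operator norm at most $C_0\sigma$, independently of the dimension. ∎

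### A.3 Proof of Proposition 8

We fix $n$ and the $M_i$, and let $\lambda\to0$. Implied constants may depend on $n$ and the $M_i$, but not on $\lambda$, $T$ or the round. We locate the iterates by an approximate optimality condition.

**Lemma 9** *Let $F$ be a convex combination of affine functions $\ell_i$, with gradient $-\lambda\pi$. Let $\pi$ and $\hat w$ be $O(1)$, and suppose that:*

*(i) $\pi-\hat w=\sum_i\beta_i\nabla\ell_i+O(\lambda)$, where $\beta_i\ge0$, $\sum_i\beta_i=O(1)$, and $\ell_i(\hat w)\ge F(\hat w)-O(\lambda)$ whenever $\beta_i>0$;*

*(ii) $\max_i\ell_i(w')\le F(\hat w)+O(\lambda^2)$ at some $w'=\hat w+O(\lambda)$.*

*Then the minimizer of $\lambda Q+\max_i\ell_i$ is $\hat w+O(\sqrt\lambda)$.*

**Proof** For small $\lambda$, the function $\tilde F:=(1-\lambda\sum_i\beta_i)F+\lambda\sum_i\beta_i\ell_i$ is a convex combination of the $\ell_i$. Its gradient is $-\lambda\hat w+O(\lambda^2)$, and $\tilde F(\hat w)\ge F(\hat w)-O(\lambda^2)$. Hence

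$$\min\,(\lambda Q+\max_i\ell_i)\ge\min\,(\lambda Q+\tilde F)\ge\lambda Q(\hat w)+F(\hat w)-O(\lambda^2).$$

By (ii), $w'$ is optimal to within $O(\lambda^2)$. The claim follows from $\lambda$-strong convexity. ∎

**Stage I.** We have $w_1=-\rho\tau_1e_0$. For $1\le t<T_1$, consider the point $w=-\frac12\rho(\tau_t-1)e_0$. The cuts $\ell_0$ and $\ell_t$ are equal and maximal there. The one-sided derivatives of $J_{t+1}$ along $e_0$ are

$$\lambda w^{(0)}-\rho\tau_t<0\qquad\text{and}\qquad\lambda w^{(0)}+\rho>0.$$

So this point is $w_{t+1}$. Since $\theta\to\frac12$, it agrees with its target up to a relative error $o(1)$, uniformly in $t$.

**Stage II.** The cut at $\hat w_{i,0}$ is $\langle g_i,w\rangle-\frac12$ plus an affine function with coefficients $O(\lambda)$. We first omit these $O(\lambda)$ terms, and call a Stage II cut *tight* at a point if its value there is $-\rho^2/2$.

By (4), the tangent at $\hat w_{i,k+1}$ takes the value

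$$-\tfrac12\rho^2+s_{i,k+1}\big(\langle v_i,w\rangle-s_{i,k}\big)\qquad\text{for }w\in A_i.\tag{9}$$

For $w\in A_{i+1}$, the vector $\bar g_i-w$ is orthogonal to $g_1,\dots,g_{i-1}$ and has inner product $1+\eta$ with $g_i$. Hence

$$\langle u_i,w\rangle=\gamma_i-(1+\eta)/\gamma_i<0\qquad\text{for }w\in A_{i+1}.\tag{10}$$

Consider a target $\hat w=\hat w_{i,k}$. The earlier Stage II cuts behave as follows.

- The cuts $\langle g_j,w\rangle-\frac12$ with $j<i$ are tight, since $\hat w\in A_i$.
- By (9), the tangent at $\hat w_{i,k+1}$, if present, is tight. Earlier tangents with the same index $i$ are strictly lower.
- Tangents with index $j<i$ are strictly lower once $M_j$ is large. This follows from (9) and (10), because $v_j\to u_j$ while $\hat w$ does not depend on $M_j$.

The gradients of the tight cuts are linearly independent.

Put $\beta:=(s_{i,K_i}-s_{i,k})/s_{i,k+1}\ge0$. The corresponding term below is absent if $k=K_i$ or $i=n$. The vector $p-\hat w-\beta\hat w_{i,k+1}$ is annihilated by $P_i$, so

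$$p-\hat w=\beta\hat w_{i,k+1}+\sum_{j<i}\beta_jg_j.$$

Here $\beta_j-M_j$ does not depend on $M_1,\dots,M_{i-1}$. Thus $\beta_j>0$ once $M_j$ is large. We have imposed only finitely many conditions on each $M_j$.

Now restore the $O(\lambda)$ terms. The last display gives condition (i) of Lemma 9, with $F=G$ and $\pi=p$. For (ii), choose $\xi\perp e_0$ having inner product $-1$ with every tight gradient, and put

$$w':=\hat w+C\lambda\xi-\lambda\rho^{-1}\langle p,\hat w\rangle e_0.$$

The first and last Stage I cuts both equal $G(\hat w)+O(\lambda^2)$ at $w'$. The tight cuts are below $G(\hat w)$ if $C$ is large. All other cuts are lower by a positive constant; for Stage I this holds because $\tau_t\ge2$ when $t<T_1$. So the iterate is $\hat w+O(\sqrt\lambda)$.

**The steady state.** In round $j$ write $r=r_j$. We apply Lemma 9 after dividing lengths by $r$ and function values by $r^2$.

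For the target $\hat w=re_{j+3}$, take $F=\frac12(F_j+F_{j-1})$. We have $F_i(\hat w)=-\frac12r_i^2$ for $i<j$, and

$$F_j(\hat w)=-\tfrac12r^2-2\lambda r^2=-\tfrac12r_{j-1}^2.$$

So $\max_{i\le j}F_i(\hat w)=F(\hat w)$. Since $p_j+p_{j-1}=-e_j+3e_{j+2}+2e_{j+3}$,

$$\pi-\hat w=\tfrac12\nabla\ell_j^-+\tfrac32\nabla\ell_{j+2}^++O(\lambda r).$$

Take $w':=\hat w-C\lambda r(e_{j+1}+e_{j+2})$.

For the target $\hat w=-re_{j+1}$, take $F=F_j$. Direct substitution gives

$$\frac{F_i(\hat w)+\frac12r^2}{\lambda r^2}=\begin{cases}-1,&i=j,\\-1+O(\lambda),&i=j-1,\\-2+O(\lambda),&i=j-2,\end{cases}$$

and a value at most $-6$ for $i\le j-3$. So $\max_{i\le j}F_i(\hat w)\le F(\hat w)+O(\lambda^2r^2)$. Moreover,

$$\pi-\hat w=\nabla\ell_{j+2}^++2\nabla\ell_{j+3}^++O(\lambda r).$$

Take $w':=\hat w-C\lambda r(e_{j+2}+e_{j+3})$.

In both cases the cuts used to express $\pi-\hat w$ have value $-\frac12r^2+O(\lambda r^2)$ at $\hat w$, so (i) holds. For (ii) we check all cuts in the bundle.

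- The point $w'$ is orthogonal to $U$ and to $e_1,\dots,e_j$. So the simplex cuts equal $F_0(w')$, and $\ell_i^\pm(w')=F_i(w')$ for $i\le j$. These values differ from those at $\hat w$ by $O(\lambda^2r^2)$.
- The cuts $\ell_i^+$ with $i>j$ are below $F(\hat w)$ at $w'$ if $C$ is large.
- The Stage I cuts are at most $-\frac12-\eta+O(\lambda)$, whereas $F(\hat w)\ge-\frac12-2\lambda$.
- A Stage II tangent is taken at a point $z=\hat w_{i,k}$ with $k\ge1$. By (4), $\|z\|^2\ge\|\bar g_i\|^2+1\ge2$. The coordinates $z^{(1)},z^{(2)},z^{(3)}$ are at least $-\eta$, and the later $e$-coordinates vanish. So this tangent is at most $\eta-1+O(\lambda)$ at $w'$.

Thus each iterate of round $j$ is $\hat w+O(\sqrt\lambda\,r_j)$.

**Conclusion.** At every target other than the $\hat w_{i,0}$, the relative errors in Definition 6 are $o(1)$. At $\hat w_{i,0}$ they are at most an absolute constant times $\eta+\|v_i-u_i\|$, plus $o(1)$; the term $\|v_i-u_i\|$ is absent for $i=n$. Choosing $n$, then the $M_i$, then $\lambda_0$ makes the sequence $\sigma$-consistent.

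We have $\|w_0\|^2=1+2\eta$, and all preparatory targets have norm at least $1$. A target of round $j$ occurs at a time $t\ge2j$ and has squared norm $r_j^2\ge e^{-2\lambda t}$. This gives the norm bound. Each round uses one new coordinate, which gives the dimension. ∎

### A.4 Proof of Theorem 2

Apply Lemma 7 to the sequence of Proposition 8. By induction, BMRM on the resulting $R$ generates exactly the prescribed cuts. For small $\sigma$ we have $R\in\mathcal F(qL,L)$ with $L=1+C_0\sigma$. Since $R=Q$ near the origin, $w^*=0$. Hence

$$\frac{E_t}{E_0}\ge\frac{1-C_0\sigma}{1+C_0\sigma}\,(1-\sigma)\,e^{-2(1+C_0\sigma)t/\kappa}.$$

For small enough $\sigma$ this implies (3) whenever $\kappa\ge L/\lambda_0$. The scaling and translation of Section 2.1 give arbitrary $L$ and $w_0=0$. ∎

## Appendix B. Huber Regression

We prove Theorem 3 by fitting the same cuts with functions of one linear form each. A *ridge bump* is a function $\psi(\langle v,w\rangle)$, where $\psi$ is continuously differentiable, piecewise quadratic and compactly supported. Its *cost* is the matrix $\mathrm{TV}(\psi'')\,vv^\top$, where TV denotes total variation.

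**Lemma 10** *Let $R$ be the sum of $Q$, an affine function, and finitely many ridge bumps of total cost at most $\omega I$, where $0<\omega<1$. Then $R\in\mathcal F(1-\omega,1+\omega)$. On any given ball, $R$ equals a constant plus a finite sum $\sum_i\bar l(\langle w,x_i\rangle-y_i)$ with $I\preceq\sum_ix_ix_i^\top\preceq(1+2\omega)I$.*

**Proof** The first claim follows from $|\psi''|\le\mathrm{TV}(\psi'')$. Write each $\psi$ as a sum of terms $\frac c2(s-s_0)_+^2$, one for each jump $c$ of $\psi''$. For $c<0$ use

$$c(s-s_0)_+^2=|c|(s_0-s)_+^2-|c|(s-s_0)^2.$$

Then $R$ is the sum of an affine function, one-sided squares with positive weights, and a quadratic form with Hessian $I-\sum_{c<0}|c|vv^\top\succeq0$.

For $u\le2$ we have $\bar l(u-1)=\frac12u_+^2-u+\frac12$. So on the ball, $\frac c2(\langle v,w\rangle-s_0)_+^2$ with $c>0$ equals, up to an affine function, $k$ copies of a Huber term with feature vector $\sqrt{c/k}\,v$, provided $k$ is large. The quadratic form is a sum of squares, each represented in the same way by the quadratic part of $\bar l$. So far $\sum_ix_ix_i^\top=I+\sum_{c>0}cvv^\top$.

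The remaining linear term $\langle a,w\rangle$ is represented by $k$ examples with feature vector $a/k$ and a large negative label. Their contribution $aa^\top/k$ is at most $\omega I$ for large $k$. ∎

Say that $v$ *isolates* $w_t$ with margin $\zeta$ if $|\langle v,w_t-w\rangle|\ge\zeta$ for $w=0$ and for every other iterate $w$. By rescaling two fixed bumps, we can then produce any value $a$ and gradient $bv$ at $w_t$, at cost

$$O\big(|a|/\zeta^2+|b|/\zeta\big)\,vv^\top,\tag{11}$$

while changing nothing near the origin or the other iterates.

**Proof of Theorem 3** Use the sequence of Section 3 with $\lambda=1/(2^{T_1}-1)$. Then $\theta=\frac12$, and the corrections $\varphi_t=\ell_t-Q_{w_t}$ vanish for $t<T_1$. We show that the values and gradients of all other corrections can be realized at arbitrarily small total cost, uniformly in $T$.

*Late rounds.* In round $j\ge6$, the verification in Appendix A.3 also applies to the smaller bundle of cuts $\ell_i^\pm$ with $i\ge j-5$. Its minimizer lies in the span of their gradients, so it is supported on coordinates $j-5,\dots,j+6$. It is also within $O(\sqrt\lambda\,r_j)$ of the target.

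At this minimizer, the omitted pairs and the simplex cuts are at most $-\frac12r_j^2-(12-o(1))\lambda r_j^2$. The maximum of the retained cuts is at least $-\frac12r_j^2-(2+o(1))\lambda r_j^2$. The other preparatory cuts are lower by a constant. So this minimizer is the true iterate.

Now let $j\ge12$. Let $v$ be the signed basis vector in the direction of the target, and put $v':=v+\frac14\nabla\varphi_t/\|\nabla\varphi_t\|$, or $v':=v$ if this gradient vanishes. On the twelve coordinates above, every other iterate is within $o(r_j)$ of zero or of $r_j$ times a different signed basis vector. Hence $v$ and $v'$ both isolate $w_t$ with margin $r_j/3$. By (11), the correction costs $O(\sqrt\lambda)(vv^\top+v'v'^\top)$. Each coordinate occurs in boundedly many rounds, so the total cost is $O(\sqrt\lambda)I$.

*Vanishing parts of the early corrections.* A bounded number of corrections remain, all with gradients in $V:=U+\operatorname{span}(e_0,\dots,e_{17})$. As $\lambda\to0$, the projections of all iterates onto $V$ approach a fixed set. It consists of finitely many points and the points $-\rho(2^k-1)e_0$. By (8), each iterate still to be corrected has a nonzero limit that it shares with no other iterate.

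Every vector of a generic basis of $V$ therefore isolates such an iterate, with a margin independent of $\lambda$ and $T$. So the difference between its correction and the limit of that correction costs $o(1)$.

*Limiting corrections.* These are nonzero only at the points $\hat w_{i,0}$. There the value is $-\frac12\|g_i-\hat w_{i,0}\|^2$, and the gradient is

$$g_i-\hat w_{i,0}=\eta h_i+\gamma_i(u_i-v_i).$$

For $i=n$, omit all terms and conditions involving $u_i$ or $v_i$. Let $\mathcal O_i$ be the open set of vectors $b\in\operatorname{span}(g_1,\dots,g_n)$ such that

- $\langle b,u_i\rangle>\frac12$, and $\langle b,u_j\rangle<0$ for $j<i$;
- $\langle b,\bar g_i-w\rangle>\frac12$ for $w\in\{0,-e_1,-e_2,-e_3\}$, for $w=\bar g_j$ with $j<i$, and for $w=\hat w_{j,k}$ with $j>i$.

This set does not depend on $M_1,\dots,M_i$. Any fixed $b\in\mathcal O_i$ isolates the iterate near $\hat w_{i,0}$ with margin $\frac13$, once $M_i,\dots,M_1$ are large and $\lambda$ is small. Indeed, $\langle b,\hat w_{j,k}\rangle$ then decreases in $k$ for $j<i$, and $s_{i,k}-s_{i,0}\ge1$ for $k\ge1$. The second condition covers the remaining iterates.

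For small $\eta$, both $b_i:=g_i-\sqrt\eta\,h_i$ and $b_i':=g_i-2\sqrt\eta\,h_i$ lie in $\mathcal O_i$, for the following reasons.

- Their inner product with $u_i$ is $\gamma_i\ge1/\sqrt2$. For $i\ge4$ this bound follows by testing $g_i$ against $g_i-g_n$, which is orthogonal to all earlier $g_j$.
- Their inner product with $u_j$ for $j<i$ is negative. This is immediate if $j\le3$, and follows from (10) otherwise.
- Their inner product with $\bar g_i$ is at least $1$, and with each listed $w$ it is at most an absolute constant times $\sqrt\eta$.

Now $\eta h_i=\sqrt\eta\,(b_i-b_i')$, and the required value is $O(\eta^2)$ once $M_i$ is large. By (11), these parts cost an absolute constant times $\sqrt\eta\sum_i(b_ib_i^\top+b_i'b_i'^\top)$. This is at most an absolute constant times $\sqrt\eta\,I$, because

$$\sum_ig_ig_i^\top\preceq(1+\eta)I\qquad\text{and}\qquad\eta\sum_i\|h_i\|^2\le3n\eta.$$

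For the term $\gamma_i(u_i-v_i)$, fix a basis of $\operatorname{span}(g_1,\dots,g_n)$ inside $\mathcal O_i$ before choosing $M_i$. Expanding in this basis, the cost tends to zero as $M_i\to\infty$.

Thus, for any $\omega>0$, we can choose $n$, then the $M_i$, then $\lambda$ so that the total cost is at most $\omega I$. The resulting function equals $Q$ near the origin and generates the prescribed run. As in Appendix A.4, it satisfies (3) with $L=1+2\omega$ when $\omega$ and $\sigma$ are small.

Finally, translate so that $w_0=0$, and apply Lemma 10 on a ball whose interior contains $w^*$ and all the iterates. Dividing $R$, $\lambda$ and $L$ by the number of examples gives the required problem. ∎
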